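# Strategyproofness and Pareto Optimality Force Approximate Weighted Majority Rule for Large Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting $k$ out of $m$ alternatives from the approval ballots of $n$ agents can be done in a strategyproof and Pareto optimal way, for instance by approval voting or by serial dictatorship. We ask which distributions of power these two axioms permit for deterministic mechanisms, assuming neither anonymity, neutrality nor non-bossiness. Our main result is that they force an approximate weighted majority rule. If $\min\{k,m-k\}\ge 4\varepsilon^{-2}\ln n+4$, then the agents have fixed weights such that every coalition with at least $1/2+\varepsilon$ of the weight and at least $s(\varepsilon)=O(\varepsilon^{-1}\log\varepsilon^{-1})$ members can impose any committee. The statement fails if the bound on $\min\{k,m-k\}$, the margin, or the minimum size is dropped. For mechanisms under which every coalition or its complement can impose any committee, we characterize the possible distributions of power exactly when $k$ and $m-k$ are sufficiently large in terms of $n$.

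## 1 Introduction

Pareto optimality and strategyproofness are two of the most basic demands on a collective decision. In *single-winner voting* with rankings over at least three alternatives, their joint effect is well understood: all power goes to one agent (Gibbard, 1973; Satterthwaite, 1975).

In *multiwinner voting* there are many seats, so one may hope that power can be shared. Aziz, Lang and Monnot (2018) gave a serial dictatorship for committees that satisfies both axioms under the responsive set extension, even for weak orders. They noted that it strongly favours the first agent, and that a natural way of limiting her share of the seats is manipulable. This leaves open which distributions of power the two axioms allow.

The question is most interesting for approval ballots, where a dictator is not inevitable. One can give each agent a positive weight and select the $k$ alternatives whose supporters weigh the most. Equal weights give approval voting, and rapidly decreasing weights give serial dictatorship. All these mechanisms share two features. When two camps of unequal weight propose different committees, one camp obtains its entire committee. Moreover, the winning camp is found by adding up fixed weights. Neither axiom mentions weights. We show that, up to explicit error terms, the axioms force both features.

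**Contributions.** We consider arbitrary deterministic mechanisms that are strategyproof and Pareto optimal on approval ballots, for fixed $n$, $m$ and $k$. A coalition is *decisive* if it obtains any committee by reporting it, whatever the others report. Table 1 summarizes the results.

| Result | Assumptions | Conclusion |
|---|---|---|
| Th. 1 | $m\ge 3$ | If $T$ is not decisive, its complement together with any three members of $T$ is decisive. |
| Th. 2 | $\min\{k,m-k\}\ge 4\varepsilon^{-2}\ln n+4$ | For some weights, every coalition with weight at least $1/2+\varepsilon$ and at least $s(\varepsilon)$ members is decisive. |
| Th. 3 | $\min\{k,m-k\}\ge 4(n+1)^{(n+3)/2}$, and every coalition or its complement is decisive | The decisive coalitions are exactly those of weighted approval voting, for some positive weights and tie-breaking. |

*Table 1: Coalition power under strategyproof and Pareto optimal mechanisms. Weights sum to one.*

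Theorem 2 is the main result, and it is specific to committees. For $k=1$ the axioms allow any constant-sum simple game, including a two-tier electoral college that is far from every weighted majority game. The weights also constrain profiles in which the members of a large majority cast different ballots (Corollary 2). The results describe the power of coalitions. They do not say that the mechanism equals weighted approval voting at every profile.

The main difficulty is that Pareto optimality reveals weights only at profiles in which many coalitions overlap, whereas decisiveness concerns a coalition with one common ballot. On the way from one kind of profile to the other, an agent may change the outcome without changing her own utility. Such behaviour is usually excluded by assuming non-bossiness. We instead identify the one form it can take along a suitable path (Lemma 4), and use a random colouring of the agents to build a profile in which that form cannot occur.

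## 2 Related Work

A first line of work concerns *impossibility results for approval ballots*. Peters (2018) showed that strategyproofness, weak efficiency and a weak form of proportionality are incompatible when $k\ge3$ divides $n$. His efficiency and incentive axioms are weaker than ours, so our results do not subsume his. Our Lemma 3 uses the free-riding manipulation that is central to his proof. Related results cover irresolute rules (Kluiving et al., 2020), party-approval elections (Delemazure et al., 2023) and strong group strategyproofness (Caragiannis et al., 2024). For divisible outcomes, efficiency and strategyproofness conflict with minimal fairness (Bogomolnaia et al., 2005; Brandl et al., 2021; Bei et al., 2022). These results show that some further requirement cannot be met, whereas we derive the structure of power from the two axioms alone.

A second line of work concerns *characterizations*. Lackner and Skowron (2018) single out approval voting by incentive properties within the class of counting rules. On domains richer than approval ballots, fixed-size committees lead to dictatorship results (Barberà et al., 2005; Özyurt and Sanver, 2008). With money and unrestricted valuations, Roberts (1979) derives weights from incentive compatibility, and Theorem 2 is in a similar spirit. In a different model, a recent preprint shows that the nominating coalitions of an efficient and strategyproof social choice function form a weighted voting game (arXiv:2612.47219). Becker et al. (2026) show that a committee is *fractionally* Pareto optimal exactly when it maximizes a positively weighted welfare. Their weights depend on the profile. We assume only ordinary Pareto optimality and obtain one weight vector for the mechanism.

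We also borrow three classical ideas. Decisive coalitions go back to Arrow (1951). The failure of weightedness in a simple game can be certified by a trade among coalitions (Taylor and Zwicker, 1992; Gvozdeva and Slinko, 2011). Sampling yields near-optimal mixed strategies of logarithmic support (Althöfer, 1994; Lipton and Young, 1994).

## 3 Setup

There is a set $N$ of $n$ agents, a set $A$ of $m$ alternatives, and a committee size $k$ with $1\le k<m$. A *committee* is a $k$-subset of $A$, and a *coalition* is a subset of $N$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

Each agent $i$ reports a *ballot* $B_i\subseteq A$ and has utility $|W\cap B_i|$ for a committee $W$. For such dichotomous preferences, the responsive, downward lexicographic and upward lexicographic extensions all agree with this utility. Hence our necessary conditions also apply to mechanisms on weak orders, by restricting them to approval ballots.

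Given a profile $B=(B_1,\dots,B_n)$, the *support* of $a\in A$ is $N(a)=\{i: a\in B_i\}$. A *mechanism* $f$ maps each profile to a committee.

- It is *strategyproof* if $|f(B)\cap B_i|\ge |f(B_i',B_{-i})\cap B_i|$ for all $B$, $i$ and $B_i'$.
- It is *Pareto optimal* if, at every profile $B$, no committee gives all agents at least their utility for $f(B)$ and some agent more.

Considering a single exchange shows that Pareto optimality implies

$$a\in f(B)\ \text{ and }\ N(a)\subsetneq N(b)\quad\Longrightarrow\quad b\in f(B). \tag{P}$$

A *weight vector* is a vector $\lambda\in\mathbb R_{\ge0}^N$ whose entries sum to one. We write $\lambda(T)=\sum_{i\in T}\lambda_i$.

Throughout, $f$ denotes a strategyproof and Pareto optimal mechanism.

## 4 Decisive Coalitions and Ranking Mechanisms

We begin with two standard consequences of strategyproofness.

**Lemma 1.**

*(i) If all members of a coalition report the same ballot $D$, then no joint change of their ballots increases the number of selected alternatives from $D$.*

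*(ii) If the outcome is $W$ and some agents change their ballots to $W$, then the outcome remains $W$.*

*Proof.* Change the ballots one at a time. In (i), the agent about to move has ballot $D$, so her move cannot increase the number of selected alternatives from $D$. In (ii), the agent who has just moved could obtain $W$ by moving back. She must therefore have utility $k$, so the outcome is $W$. ∎

**Decisive and viable coalitions.** A coalition $S$ *enforces* a committee $X$ if the outcome is $X$ whenever all members of $S$ report $X$. It is *decisive* if it enforces every committee. By Lemma 1(i), a decisive coalition with any common ballot $D$ receives the highest possible utility $\min\{k,|D|\}$.

For committees $X\ne Y$, we say that $S$ *wins $X$ against $Y$* if the outcome is $X$ when $S$ reports $X$ and $N\setminus S$ reports $Y$. We call $S$ *viable* if this happens for at least one pair $X\neq Y$. A single success, over a single seat, is enough.

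**Remark 1.** The following facts will be used freely.

- $T$ is decisive if and only if $N\setminus T$ is not viable. Indeed, if $T$ reports $Y$ and the outcome is $X\ne Y$, then $N\setminus T$ wins $X$ against $Y$ by Lemma 1(ii). The other direction is immediate.
- Supersets of decisive coalitions are decisive. Supersets of viable coalitions are viable, by Lemma 1(ii).
- Decisive coalitions are viable. By Pareto optimality, $N$ is decisive and $\emptyset$ is not viable.

**Ranking mechanisms.** All our examples have the following form. A *ranking mechanism* orders the alternatives at each profile and selects the first $k$. It is *monotone* if, for all $a$ and $b$, alternative $a$ stays above $b$ under every change of the profile that weakly enlarges $N(a)$ and weakly shrinks $N(b)$.

**Lemma 2.** *Every monotone ranking mechanism is strategyproof.*

*Proof.* Suppose that agent $i$ gains by a misreport that changes the outcome from $W$ to $W'$. Then she approves some $a\in W'\setminus W$ and disapproves some $b\in W\setminus W'$. Under the misreport, $a$ is above $b$. Returning to the true ballot weakly enlarges $N(a)$ and weakly shrinks $N(b)$, so $a$ stays above $b$. This contradicts $b\in W$ and $a\notin W$. ∎

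**Example 1.** For a positive weight vector $\lambda$, *weighted approval voting* ranks the alternatives by $\lambda(N(a))$ and breaks ties by a fixed order. It is strategyproof by Lemma 2. It maximizes $\sum_i\lambda_i|W\cap B_i|$, so it is Pareto optimal. Every coalition of weight greater than $1/2$ is decisive.

## 5 The Winner Takes All

We first show that a coalition that succeeds once is within three agents of succeeding always.

**Lemma 3.** *Suppose that $S$ wins $X$ against $Y$, and let $j\notin S$. Then the outcome is $X$ whenever $S$ reports $X$ and $j$ reports $Y$. Moreover, $S+j$ enforces $X$.*

*Proof.* Fix these ballots for $S$ and $j$, and let $R=N\setminus(S+j)$. For the first claim we may assume $R\ne\emptyset$. When $R$ reports $Y$, the outcome is $X$.

Let $R$ report $Y\setminus X$ instead, and let $W$ be the outcome. The alternatives with nonempty support are those of $X\cup Y$. There are more than $k$ of them, so $W\subseteq X\cup Y$ by (P). Lemma 1(i) gives $|W\cap Y|\le|X\cap Y|$, and hence $X\setminus Y\subseteq W$. The alternatives of the nonempty set $X\setminus Y$ have support $S$, and those of $X\cap Y$ have support $S+j$. By (P), $X\cap Y\subseteq W$. Thus $W=X$.

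Next let $R$ change from $Y\setminus X$ to $A\setminus X$. By Lemma 1(i), still no alternative of $Y\setminus X$ is selected. These alternatives have support $R+j$, whereas those outside $X\cup Y$ have support $R$. By (P), none of the latter is selected either. So the outcome is $X$.

The members of $R$ now have the common ballot $A\setminus X$ and utility zero. By Lemma 1(i), the outcome is $X$ whatever they report. This proves the first claim. The second follows from Lemma 1(ii), by letting $j$ change her ballot to $X$. ∎

**Theorem 1.** *Let $m\ge3$, and let $f$ be strategyproof and Pareto optimal. If $S$ is viable and $E$ consists of three agents outside $S$, then $S\cup E$ is decisive.*

*Proof.* Assume first that $m\ge k+2$. Let $E=\{j,j',j''\}$, and let $S$ win $X$ against $Y$. Choose $p\in X\setminus Y$, $q\in Y\setminus X$ and $z\notin X+q$, and put $Z=X-p+z$.

Let $X'$ be the outcome when $S$ reports $X+q$, agent $j$ reports $Y$, and all others report $Z$. By Lemma 3, $S$ could obtain $X$ by reporting $X$. So $X'\subseteq X+q$ by Lemma 1(i), and in particular $X'\ne Z$. Since $N(p)=S$ and $N(q)\supseteq S+j$, property (P) gives $X'\neq X$. By Lemma 1(ii), $S+j$ wins $X'$ against $Z$.

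By Lemma 3, $S+j+j'$ therefore enforces both $X$ and $X'$. Suppose that $S\cup E$ is not decisive. Then $S'=N\setminus(S\cup E)$ is viable, so $S'+j''$ enforces some committee $X''$ by Lemma 3. The coalitions $S+j+j'$ and $S'+j''$ are disjoint, and disjoint coalitions cannot enforce different committees. Hence $X=X''=X'$, a contradiction.

If $m=k+1$, consider the mechanism

$$\bar f(B_1,\dots,B_n)=A\setminus f(A\setminus B_1,\dots,A\setminus B_n).$$

Since $|(A\setminus W)\cap B_i|=|B_i|-k+|W\cap(A\setminus B_i)|$, it is strategyproof and Pareto optimal. It has the same viable and decisive coalitions as $f$. Its committee size is $1$ and $m\ge3$, so the first case applies. ∎

**Corollary 1.** *If $m\ge3$, then some decisive coalition has at most $n/2+2$ members.*

*Proof.* For $n\le4$, take $N$. Otherwise take any $T$ with $\lfloor n/2\rfloor+2$ members. If $T$ is not decisive, then Theorem 1 applied to $N\setminus T$ gives a decisive coalition with $\lceil n/2\rceil+1$ members. ∎

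Thus, however many seats there are, some united group of at least $n/2-2$ agents can be left without a single one.

## 6 Weighted Majorities

Theorem 1 does not say which coalitions win. We now show that, for large committees, this is governed by weights.

The first lemma considers a coalition whose members cast different ballots but agree on an exchange that the mechanism does not make. It shows that, if the coalition is strong enough, the profile must contain an alternative with a very particular support.

**Lemma 4.** *Let $W=f(B)$, let $p\in W$, and let $q,q'\notin W$ be distinct. Let $T$ be a coalition whose members all approve $q$ and $q'$ and disapprove $p$. Let $R\subseteq T$ be an inclusion-minimal viable coalition. Let $e_1,\dots,e_t$ be distinct agents of $T\setminus R$ such that $R\cup\{e_1,\dots,e_t\}$ is decisive.*

*Then there are $h\in\{1,\dots,t\}$ and $b\notin W$ such that $b$ is approved by every agent of $T\setminus\{e_1,\dots,e_h\}$ but not by $e_h$. In particular, $t=0$ is impossible.*

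*Proof.* Let $W^*=W-p+q$. A partition $(S,J,U)$ of $N$ with $U\subseteq T$ describes the profile in which $S$ reports $W$, $J$ reports $W^*$, and the members of $U$ keep their ballots from $B$. Call the partition *stable* if the outcome at this profile is $W$. By Lemma 1(ii), the partition $(N\setminus T,\emptyset,T)$ is stable, and moving agents from $U$ to $S$ preserves stability.

*Claim.* Suppose that $(S,J,U)$ is stable and $j\in U$, but $(S,J+j,U-j)$ is not stable. Then:

- (a) some $b\notin W$ is approved in $B$ by every agent of $U-j$ but not by $j$;
- (b) $U-j$ is viable.

To prove the claim, write $J'=J+j$ and $U'=U-j$, and let $W'\neq W$ be the new outcome. Strategyproofness for $j$, applied in both directions, gives

$$|W'\cap B_j|\le|W\cap B_j|\qquad\text{and}\qquad |W'\cap W^*|\ge k-1. \tag{1}$$

The first inequality excludes $W'=W^*$. Hence $W'=W^*-a+b$ for some $a\in W^*$ and $b\notin W^*$. The supports in the new profile are as follows:

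- $N(p)=S$, and every alternative of $W-p$ has support containing $S\cup J'$;
- $N(q)=J'\cup U'$ and $N(q')=U'$;
- every alternative outside $W+q$ has support contained in $U'$.

If $b=p$, then (P) excludes $a\in W-p$. So $a=q$ and $W'=W$, contrary to our assumption. Therefore $b\notin W+q$. Now $N(b)\subsetneq N(q)$, so (P) excludes $a=q$. We conclude that

$$W'=W-p-a+q+b\qquad\text{with } a\in W-p.$$

As $q\in B_j$ and $p\notin B_j$, the first inequality in (1) forces $b\notin B_j$. In particular $b\ne q'$, so $q'\notin W'$. Since $b$ is selected and $N(b)\subseteq U'=N(q')$, property (P) gives $N(b)=U'$. This proves (a).

For (b), let $U'$ report $W'$, which leaves the outcome at $W'$. Then let $S$ change from $W$ to $W^*$, and call the outcome $W''$. By Lemma 1(i),

$$|W''\cap W|\le|W'\cap W|=k-2,$$

so $W''\ne W^*$. In this last profile $U'$ reports $W'$ and all other agents report $W^*$. Hence $U'\neq\emptyset$, since otherwise the outcome would be $W^*$. The $k-1$ alternatives of $W^*-a$ have support $N$, the supports of $a$ and $b$ are nonempty proper subsets of $N$, and all other supports are empty. By (P), $W''\in\{W^*,W'\}$. Thus $W''=W'$, and $U'$ wins $W'$ against $W^*$. This proves the claim.

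Now suppose that the conclusion of the lemma fails. Starting from $(N\setminus T,\emptyset,T)$, proceed as follows.

1. Move $e_1,\dots,e_t$ to $J$, in this order. Each move preserves stability, because (a) fails.
2. Move the remaining agents of $T\setminus R$ to $S$. Now $U=R$.
3. Move the agents of $R$ to $J$ one at a time. Each move preserves stability, because (b) fails by the minimality of $R$.

At the end, the decisive coalition $R\cup\{e_1,\dots,e_t\}$ reports $W^*$, but the outcome is $W$. This is a contradiction. ∎

So far we have used only single exchanges. The next lemma uses Pareto improvements that exchange many alternatives at once, and it is where $k$ and $m-k$ need to be large.

Let $T_1,\dots,T_r$ be nonempty proper subsets of $N$, not necessarily distinct, with $2r\le\min\{k,m-k\}$. Their *test profile* consists of:

- for each $\ell$, a set $Q_\ell$ of two alternatives with support $T_\ell$;
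- for each $\ell$, a set $P_\ell$ of two alternatives with support $N\setminus T_\ell$;
- $k-2r$ alternatives with support $N$, and $m-k-2r$ alternatives with empty support.

**Lemma 5.** *Suppose that $r$ is even, that every agent belongs to at most $r/2$ of the $T_\ell$, and that some agent belongs to fewer. If $W$ is Pareto optimal at the test profile, then $P_\ell\subseteq W$ and $Q_\ell\cap W=\emptyset$ for some $\ell$.*

*Proof.* By (P), $W$ contains all alternatives with support $N$ and none with empty support. Put

$$x_\ell=|W\cap P_\ell|+|W\cap Q_\ell|,\qquad d_\ell=|W\cap P_\ell|-|W\cap Q_\ell|.$$

Then $\sum_\ell x_\ell=2r$, and the utility of agent $i$ is

$$k-r+\frac12\sum_{\ell:\,i\notin T_\ell}d_\ell-\frac12\sum_{\ell:\,i\in T_\ell}d_\ell. \tag{2}$$

Suppose that $d_\ell\le1$ for all $\ell$, and let $d'_\ell=d_\ell+1\in\{-1,0,1,2\}$. A selection from $P_\ell\cup Q_\ell$ with difference $d'_\ell$ can have any of the sizes $|d'_\ell|,\,|d'_\ell|+2,\dots,4-|d'_\ell|$. Writing $\Delta=\sum_\ell|d'_\ell|$, the total size can therefore be any of $\Delta,\Delta+2,\dots,4r-\Delta$.

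We have $\Delta\le2r$ and $\Delta\equiv\sum_\ell x_\ell+r\equiv0 \pmod 2$. Hence the total size $2r$ can be attained. Adding the alternatives with support $N$ gives a committee in which every $d_\ell$ has increased by one. By (2), this committee Pareto dominates $W$. So $d_\ell=2$ for some $\ell$. ∎

For $0<\varepsilon\le1/2$, let

$$c=\lceil4/\varepsilon\rceil\qquad\text{and}\qquad s(\varepsilon)=4\lceil2c\ln(2c)\rceil.$$

Note that $s(\varepsilon)$ does not depend on $n$, $m$ or $k$.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $\min\{k,m-k\}\ge4\varepsilon^{-2}\ln n+4$. For every strategyproof and Pareto optimal mechanism there is a positive weight vector $\lambda$ such that every coalition $T$ with $\lambda(T)\ge1/2+\varepsilon$ and $|T|\ge s(\varepsilon)$ is decisive.*

*Proof.* Let $\mathcal U$ be the family of coalitions that have at least $s(\varepsilon)$ members and are not decisive. We need a weight vector with $\lambda(U)<1/2+\varepsilon$ for all $U\in\mathcal U$. Since these inequalities are strict, any such vector can be perturbed to a positive one.

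Suppose that there is none. By the minimax theorem, there is a probability distribution $\mu$ on $\mathcal U$ with

$$\Pr_{U\sim\mu}[i\in U]\ge1/2+\varepsilon\qquad\text{for all } i\in N.$$

*Colouring the agents.* Give each agent one of $c$ colours, uniformly and independently. Call a coalition *mixed* if it has at least four agents of every colour. Each $U\in\mathcal U$ contains four disjoint sets of $\lceil2c\ln(2c)\rceil$ agents. A given one of these sets misses a given colour with probability at most $e^{-2\ln(2c)}=1/(4c^2)$. By a union bound, $U$ fails to be mixed with probability at most $1/c\le\varepsilon/4$. We can therefore fix a colouring under which the coalitions that are not mixed have $\mu$-probability at most $\varepsilon/4$.

*Sampling.* Draw $U$ from $\mu$ conditioned on being mixed, and independently draw a uniform colour $\gamma$. Let $V$ be obtained from $U$ by deleting all agents of colour $\gamma$. For every agent $i$,

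$$\Pr[i\in V]\ \ge\ \frac12+\varepsilon-\frac\varepsilon4-\frac1c\ \ge\ \frac12+\frac\varepsilon2 .$$

Let $r$ be the smallest even integer greater than $2\varepsilon^{-2}\ln n$. Then $2r\le\min\{k,m-k\}$. Take $r$ independent samples $(U_\ell,\gamma_\ell,V_\ell)$. By Hoeffding's inequality, a given agent lies in at most $r/2$ of the $V_\ell$ with probability at most $e^{-r\varepsilon^2/2}<1/n$. So we can fix samples such that every agent lies in fewer than $r/2$ of the complements $T_\ell=N\setminus V_\ell$.

*Each $T_\ell$ is decisive.* Since $U_\ell$ is not decisive, $N\setminus U_\ell$ is viable. Choose an inclusion-minimal viable $R_\ell\subseteq N\setminus U_\ell$, and a set $E_\ell$ of three agents of $U_\ell$ with colour $\gamma_\ell$. By Theorem 1, $R_\ell\cup E_\ell$ is decisive, and so is its superset $T_\ell$. Hence $V_\ell$ is not viable. Also $V_\ell\neq\emptyset$, because $U_\ell$ is mixed.

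*The contradiction.* Let $W$ be the outcome at the test profile of $T_1,\dots,T_r$. By Lemma 5, there is an $\ell$ with $P_\ell\subseteq W$ and $Q_\ell\cap W=\emptyset$. Apply Lemma 4 with $p\in P_\ell$, $\{q,q'\}=Q_\ell$, $T=T_\ell$, $R=R_\ell$ and the three agents of $E_\ell$. We obtain an alternative $b$ and an agent $e\in E_\ell$ with

$$T_\ell\setminus E_\ell\subseteq N(b)\qquad\text{and}\qquad e\notin N(b).$$

The support $N(b)$ differs from $N$, and it is viable because it contains $R_\ell$. It is therefore neither empty nor one of the sets $V_1,\dots,V_r$. Thus $N(b)=T_g$ for some $g$. Taking complements,

$$e\in V_g\subseteq V_\ell\cup E_\ell .$$

Agent $e$ has colour $\gamma_\ell$, and $V_g$ has no agent of colour $\gamma_g$. So $\gamma_g\ne\gamma_\ell$. Since $U_g$ is mixed, $V_g$ then contains at least four agents of colour $\gamma_\ell$. But $V_\ell\cup E_\ell$ contains exactly three such agents, a contradiction. ∎

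By Example 1, every positive weight vector arises from some mechanism. We next show that the weights constrain the outcome at every profile, even if no two agents cast the same ballot.

**Corollary 2.** *Assume the hypotheses of Theorem 2, and let $\lambda$ be its weight vector. Let $T$ be a coalition with $\lambda(T)\ge1/2+2\varepsilon$ and $|T|\ge s(\varepsilon)+(m+2)/\varepsilon$. At any profile, if two unselected alternatives are approved by all members of $T$, then every selected alternative is approved by some member of $T$.*

*Proof.* Suppose otherwise, so that there are $W,p,q,q'$ as in Lemma 4. Let $L$ consist of the $m-k+3$ lightest members of $T$. Then $\lambda(L)\le(m+2)/|T|\le\varepsilon$ and $|T\setminus L|\ge s(\varepsilon)$. So $T\setminus L$ is decisive, and it contains an inclusion-minimal viable coalition $R$.

Choose distinct $e_1,e_2,e_3\in L$ in turn. When choosing $e_h$, avoid every agent who is the only member of $T\setminus\{e_1,\dots,e_{h-1}\}$ to disapprove some $b\notin W$. Each $b$ excludes at most one agent, and at least $m-k+1$ agents of $L$ remain, so this is possible. By Theorem 1, $R\cup\{e_1,e_2,e_3\}$ is decisive. This contradicts Lemma 4. ∎

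## 7 Mechanisms without Ties

A family $\mathcal G$ of coalitions is a *constant-sum game* if it is closed under taking supersets and contains exactly one of $T$ and $N\setminus T$ for every $T$. The decisive coalitions form such a game precisely when every coalition or its complement is decisive. This is the case for serial dictatorship, and for approval voting with an odd number of agents. For these mechanisms the error terms disappear once $k$ and $m-k$ are large enough.

**Theorem 3.** *Let $\min\{k,m-k\}\ge4(n+1)^{(n+3)/2}$, and let $\mathcal G$ be a constant-sum game. The following are equivalent.*

*(i) $\mathcal G$ is the family of decisive coalitions of a strategyproof and Pareto optimal mechanism.*

*(ii) There is a positive weight vector $\lambda$ with $\lambda(T)\ge1/2$ for all $T\in\mathcal G$.*

*The implication from (ii) to (i) holds for all $1\le k<m$.*

*Proof.* Assume (ii). Rank the alternatives by $\lambda(N(a))$. Break ties first in favour of alternatives with $N(a)\in\mathcal G$, and then by a fixed order. As in Example 1, this mechanism is strategyproof and Pareto optimal.

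Let $T\in\mathcal G$ report a committee $X$. The support of each alternative in $X$ has weight at least $1/2$ and belongs to $\mathcal G$. The support of each other alternative has weight at most $1/2$ and does not belong to $\mathcal G$. So $T$ is decisive. A coalition outside $\mathcal G$ has a decisive complement, and hence is not decisive.

Now assume (i), and suppose that (ii) fails. Then $n\ge2$. Since $\mathcal G$ is constant-sum, the viable coalitions are exactly the decisive ones. Let $\mathcal M$ be the family of inclusion-minimal members of $\mathcal G$. These are nonempty proper subsets of $N$. For $T\in\mathcal M$, let $v_T\in\{-1,1\}^N$ be positive exactly on $T$.

The system $\lambda_i\ge1$ $(i\in N)$, $\lambda\cdot v_T\ge0$ $(T\in\mathcal M)$ has no solution, since a solution could be normalized to satisfy (ii). By Farkas' lemma, there are $y\geq 0$ and $z\ge0$ with

$$\sum_{T\in\mathcal M}y_Tv_T+z=0,\qquad\sum_{i\in N}z_i=1 .$$

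These are $n+1$ equations with coefficients in $\{-1,0,1\}$. A basic feasible solution has at most $n+1$ nonzero entries. By Cramer's rule and Hadamard's inequality, a positive multiple $(y',z')$ of it is integral, with entries at most $(n+1)^{(n+1)/2}$.

List each $T\in\mathcal M$ exactly $2y'_T$ times. This gives $T_1,\dots,T_r$ with $r$ even and $2r\le4(n+1)^{(n+3)/2}$. Since $\sum_\ell v_{T_\ell}=-2z'$, every agent belongs to at most $r/2$ of the $T_\ell$, and some agent belongs to fewer. By Lemma 5, the outcome at the test profile contains $P_\ell$ and avoids $Q_\ell$ for some $\ell$. But $T_\ell$ is both decisive and inclusion-minimal viable. This contradicts Lemma 4 with $T=R=T_\ell$ and $t=0$. ∎

## 8 Limits of the Weighted Representation

Theorem 2 requires large $k$ and $m-k$, a positive margin, and a minimum coalition size. We show that none of these requirements can be removed. We do not claim that the numerical bounds are optimal.

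**Example 2 (the committee size).** Let $k\in\{1,m-1\}$, and let $\mathcal G$ be any constant-sum game. Rank alternatives with $N(a)\in\mathcal G$ first, then by $|N(a)|$, and then by a fixed order. This mechanism is strategyproof by Lemma 2, and its decisive coalitions are the members of $\mathcal G$. It satisfies (P). Since any two committees differ by one exchange, it is Pareto optimal.

Now take $d$ districts of $d$ agents each, with $d$ odd. Let $\mathcal G$ consist of the coalitions that hold a majority in a majority of the districts. A uniformly random minimal member of $\mathcal G$ contains each agent with probability $\rho=\big((d+1)/(2d)\big)^2$. So for every weight vector, some minimal member has weight at most $\rho$. Its complement is not decisive, has $(1-\rho)n$ members, and has weight at least $1-\rho$. As $\rho$ tends to $1/4$, the conclusion of Theorem 2 fails for every $\varepsilon<1/4$ once $d$ is large.

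**Example 3 (the margin).** Let $1\le k<m$ be arbitrary, and put $L=2k+1$. There are $2L+1$ light agents with $L$ points each, and $2L+1$ heavy agents with $L+1$ points each. Thus $n=8k+6$. Let $w(T)$ be the number of points of $T$. Then $w(N)=2h+1$, where $h=2L(L+1)$.

Let $\varphi$ exchange the integers $h$ and $h+1$ and fix all others. Rank the alternatives by the score $\varphi(w(N(a)))$, with ties broken by a fixed order. Since $L\ge3$, the ranking is monotone. A Pareto improvement would raise $\sum_{a\in W}w(N(a))$ by at least $L$, and hence the total score by at least $L-2k>0$. So the mechanism is strategyproof and Pareto optimal.

Every coalition with exactly $h$ points is decisive, because its score is $h+1$ and that of its complement is $h$. With probability $2L/(2L+1)$, draw $L+1$ light and $L$ heavy agents uniformly. Otherwise draw $2L$ heavy agents uniformly. The resulting coalition has $h$ points, and it contains each agent with probability $h/(2h+1)<1/2$. Taking complements, for every weight vector there is a coalition with at least $n/2$ members and weight greater than $1/2$ that is not decisive.

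**Example 4 (the coalition size).** Let $n=3$ and let $1\le k<m$ be arbitrary. Rank the alternatives by $|N(a)|$, breaking ties by a fixed order in which $x$ is first and $y$ is last. Make one exception: if $|N(x)|=1$ and $N(y)=N\setminus N(x)$, exchange $x$ and $y$, which are then adjacent.

The ranking is monotone, because enlarging $N(x)$ or shrinking $N(y)$ from an exceptional profile gives $|N(x)|\ge|N(y)|$. When the exception changes the committee, the result maximizes weighted welfare with weight $1/2$ for the supporter of $x$ and $1/4$ for each other agent. So the mechanism is strategyproof and Pareto optimal.

For any $(k-1)$-set $H$ avoiding $x$ and $y$, each single agent wins $H+x$ against $H+y$. Hence no pair of agents is decisive, although under every weight vector some pair has weight at least $2/3$.

## 9 Conclusions

We studied how power can be distributed by strategyproof and Pareto optimal mechanisms for approval-based committee voting. With at least three alternatives, the winner takes all, up to three agents. When $k$ and $m-k$ are large compared with $\log n$, the winner is determined by fixed weights, up to a margin and a minimum coalition size. In this sense, the mechanisms ranging from serial dictatorship to approval voting already exhibit the available distributions of power.

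Several questions remain. We do not know whether the factor $\ln n$ in Theorem 2 is needed. It is also open whether, for large $k$ and $m-k$, the weights of Theorem 3 exist without the constant-sum assumption. Finally, our results say little about profiles on which no weighted majority agrees. It would be interesting to know how far a mechanism can depart from weighted approval voting there.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 1994.
- K. J. Arrow. *Social Choice and Individual Values*. Wiley, 1951.
- H. Aziz, J. Lang and J. Monnot. Computing and testing Pareto optimal committees. arXiv:1803.06644, 2018.
- S. Barberà, J. Massó and A. Neme. Voting by committees under constraints. *Journal of Economic Theory* 122, 2005.
- P. Becker, N. Boehmer, F. Frank, L. Glessen and Y. Oh. Fractional Pareto-optimality in multiwinner voting. arXiv:2606.11160, 2026.
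- X. Bei, X. Lu and W. Suksompong. Truthful cake sharing. *AAAI*, 2022.
- A. Bogomolnaia, H. Moulin and R. Stong. Collective choice under dichotomous preferences. *Journal of Economic Theory* 122, 2005.
- F. Brandl, F. Brandt, D. Peters and C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. *EC*, 2021.
- I. Caragiannis, R. LeGrand, E. Markakis and E. Pountourakis. An impossibility result for strongly group-strategyproof multi-winner approval-based voting. arXiv:2402.08746, 2024.
- T. Delemazure, T. Demeulemeester, M. Eberl, J. Israel and P. Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. *AAAI*, 2023.
- A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica* 41, 1973.
- T. Gvozdeva and A. Slinko. Weighted and roughly weighted simple games. *Mathematical Social Sciences* 61, 2011.
- B. Kluiving, A. de Vries, P. Vrijbergen, A. Boixel and U. Endriss. Analysing irresolute multiwinner voting rules with approval ballots via SAT solving. *ECAI*, 2020.
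- M. Lackner and P. Skowron. Approval-based multi-winner rules and strategic voting. *IJCAI*, 2018.
- R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- S. Özyurt and M. R. Sanver. Strategy-proof resolute social choice correspondences. *Social Choice and Welfare* 30, 2008.
- D. Peters. Proportionality and strategyproofness in multiwinner elections. *AAMAS*, 2018. Revised version: arXiv:2104.08594.
- K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.
- M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10, 1975.
- A. Taylor and W. Zwicker. A characterization of weighted voting. *Proceedings of the American Mathematical Society* 115, 1992.
- *The power of small coalitions in efficient and strategyproof social choice*. Preprint, arXiv:2612.47219.
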